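# Packing Non-overlapping Instances of a Sequential Pattern: The Approximation Exponent over k Letters Is 1 − 2^(−Θ(k)) Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compression-based sequence mining scores a pattern of length $m$ by the maximum number of its non-overlapping instances. We study how well this number can be approximated when instances may interleave and there is no window constraint. For every fixed alphabet size $k\ge2$ we give a deterministic polynomial-time algorithm with ratio $O(m^{1-1/(3\cdot2^{k-1}-1)})$. Over $2h+3$ letters we show that ratio $m^{1-(2/3)^h-\varepsilon}$ is NP-hard to achieve, even for sequences that are exact interleavings of copies of the pattern. Hence the best exponent is $1-2^{-\Theta(k)}$ unless P = NP. In the unit-cost model of description length, we also show how to encode a sequence with any given dictionary $H$ within an additive $\sum_{P\in H}|P|^2$ of the optimum. This error does not depend on the length of the sequence, and its exponent 2 is optimal unless P = NP.

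## 1 Introduction

The minimum description length (MDL) principle selects patterns by how well they compress the data. Lam, Mörchen, Fradkin and Calders [1] applied it to sequential patterns whose instances may have gaps and may interleave. Before such a method can compare two patterns, it must find out how well each of them encodes the data. For one pattern, this means finding as many non-overlapping instances as possible.

SeqKrimp and GoKrimp, the algorithms of [1], do this by repeatedly removing the left-most instance. Lemma 2 of [1] asserts that this rule is optimal, but Table 1 shows that it is not. More generally, the rule finds one instance of $aba^{m-2}$ in $(ab)^{m-1}a^{(m-1)(m-2)}$, although $m-1$ disjoint instances exist.

Table 1: Instances of $aba$ in $ababaa$

| Method | Positions used | Left over |
|---|---|---|
| Left-most first | (1,2,3) | $baa$ |
| Optimal | (1,2,5), (3,4,6) | nothing |

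An exact and efficient replacement is unlikely. Warmuth and Haussler [6] showed that it is NP-complete to decide whether a word is an interleaving of copies of another word. Their result leaves open whether the score can be approximated well. To our knowledge, the only guarantee in terms of $m$ was the factor $m$ achieved by every maximal family of instances.

This paper determines the order of the best guarantee, which turns out to depend on the size of the alphabet. All results concern instances without a window constraint. Our contributions are as follows:

1. We prove that over $2h+3$ letters it is NP-hard to distinguish exact interleavings of at least $m^{1-(2/3)^h-\varepsilon}$ copies of a pattern from sequences with at most $m^\varepsilon$ disjoint copies (Theorem 1). Over two letters, ratio $m^{1/4-\varepsilon}$ is NP-hard (Theorem 2).

2. We propose ArchPack, which achieves ratio $O(m^{1-1/(3\cdot2^{k-1}-1)})$ over any fixed number $k\ge2$ of letters (Theorem 4). The optimal exponent is therefore $1-2^{-\Theta(k)}$ unless P = NP.

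3. We propose SlotCover, which encodes a sequence with any given dictionary $H$ within an additive $\sum_{P\in H}|P|^2$ of the optimal unit-cost length (Theorem 3). Additive error $m^{2-\varepsilon}$ is NP-hard for a single pattern (Corollary 1).

## 2 Preliminaries

**2.1 Patterns and Instances.** Write $[n]=\{1,\dots,n\}$. Let $S$ be a word of length $n$ and $P$ a word of length $m$. An *instance* of $P$ in $S$ is an increasing map $\pi:[m]\to[n]$ with $S[\pi(j)]=P[j]$ for all $j$. Instances are *disjoint*, or non-overlapping, if they share no position.

Let $f(P,S)$ be the maximum number of disjoint instances of $P$ in $S$. The word $S$ is a *shuffle* of a list of words if its positions can be partitioned into one instance of each. The reversal of a word $w$ is $\overline w$.

**2.2 Independent Sets.** Our reductions start from the following theorem of Zuckerman [8], which derandomizes a theorem of Håstad [7].

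**Fact 1.** *For every $\gamma>0$ it is NP-hard to distinguish $N$-vertex graphs with independence number $\alpha\ge N^{1-\gamma}$ from those with $\alpha\le N^\gamma$.*

## 3 Problem Definitions

We use the unit-cost model of [1]. A *dictionary* $H$ is a set of patterns and costs $L(H)=\sum_{P\in H}(|P|+1)$. An *encoding* of $S$ is a family of disjoint instances of patterns of $H$. Its length is $L(H)$, plus one for each instance, plus one for each uncovered position. As in [1], timestamps are left out because they cost the same in every encoding.

**Definition 1. (Optimal Encoding Problem [1])** *Given $S$ and $H$, find an encoding of minimum length $L^*(S,H)$.*

The sequences of a database are encoded independently once $H$ is fixed, so we consider one sequence. For a single pattern,
$$L^*(S,\{P\})=n+m+1-(m-1)f(P,S).$$

**Definition 2. (Instance Packing Problem)** *Given $P$ and $S$, find $f(P,S)$ disjoint instances of $P$ in $S$. The approximation exponent $\beta_k$ is the infimum of all $\beta$ for which this problem has a polynomial-time $O(m^\beta)$-approximation over $k$ letters.*

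Theorems 1, 2 and 4 together give our main result.

**Main Theorem.** *If P ≠ NP, then for every $k\ge2$,*
$$\max\Big\{\tfrac14,\ 1-(2/3)^{\lfloor (k-3)/2\rfloor}\Big\}\ \le\ \beta_k\ \le\ 1-\frac1{3\cdot2^{k-1}-1}.$$

The model of [1] also allows a bound on the time span of an instance. Our lower bounds apply to that more general problem, by taking a window that contains all of $S$. Our algorithms do not handle shorter windows.

## 4 Complexity Analysis

This section proves the following theorem and then treats binary words.

**Theorem 1.** *Fix $h\ge1$ and $0<\varepsilon<1/10$. Consider words $P,S$ over $2h+3$ letters with $n=qm$, where $q$ is an integer and $m^{1-(2/3)^h-\varepsilon}\le q\le m$. It is NP-hard to distinguish the case that $S$ is a shuffle of $q$ copies of $P$ from the case $f(P,S)\le m^\varepsilon$.*

We represent a choice made by an instance by its delay. The difficulty is that an instance can avoid a conflict by falling further behind. We first arrange conflicts that cannot be avoided in this way, and then realize them with few letters.

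Throughout the section, $G$ is a graph on $\{0,\dots,N-1\}$ with independence number $\alpha$. The exponents $t,u,\mu$ are constants, and $O(\cdot)$ may depend on them.

**4.1 Conflict Schedules.** A *schedule* is a sequence $M_1,\dots,M_K$ of matchings on a set of integers called *levels*. A *trajectory* is a nondecreasing sequence $\theta(0),\dots,\theta(K)$ of levels. It *rests* on level $\ell$ in step $p$ if $\theta(p-1)=\theta(p)=\ell$. Two trajectories *collide* if in some step $p$ they rest on the two ends of an edge of $M_p$.

The *sweep* of two disjoint intervals $\{x,\dots,x+s-1\}$ and $\{y,\dots,y+s-1\}$ is a schedule with $2s-1$ steps. Step $p$ matches $x+i$ with $y+i'$ whenever $i+i'=p-1$.

**Lemma 1.** *If two trajectories stay in the two respective intervals during their sweep, then they collide.*

*Proof.* Put $z(p)=(\theta(p)-x)+(\theta'(p)-y)$. Since $z(2s-1)\le2s-2$, there is a least $p\ge1$ with $z(p)\le p-1$. We have $z(p-1)\ge p-1$, by minimality if $p>1$ and trivially if $p=1$. Thus $z(p-1)=z(p)=p-1$. Both trajectories rest in step $p$, on matched levels. ∎

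**Lemma 2.** *For fixed $u\ge0$ one can construct in polynomial time a schedule with $O(N^{u+2})$ steps on the levels $0,\dots,N^u-1$ such that:*

*(a) there are $\alpha^u$ levels no two of which are ever matched;*

*(b) among any $R$ trajectories without collisions, at least $R/(2\alpha)^u$ rest on a common level in a common step.*

*Proof.* For $u=0$ use one step with the empty matching. To pass from $u$ to $u+1$, split the levels into $N$ consecutive *bands* of size $N^u$, one for each vertex. A *round* first performs, for each edge of $G$ in turn, the sweep of its two bands. It then runs the schedule for $u$ in all bands simultaneously. The new schedule consists of $2N$ rounds.

The numbers of steps satisfy $K_{u+1}\le2N(N^{u+2}+K_u)$. Dividing by $(2N)^{u+1}$ and summing gives $K_u\le(1+2N^2)(2N)^u$.

For (a), take the levels all of whose base-$N$ digits lie in a fixed maximum independent set.

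For (b), each trajectory changes band in at most $N-1$ rounds. So there is a round in which at least $R/2$ trajectories do not change band. By Lemma 1 the bands they occupy form an independent set. One band therefore contains at least $R/(2\alpha)$ of them. Apply induction to the last part of this round in that band. ∎

**4.2 Realizing a Schedule by Words.** For now, give each position of the text a positive integer *capacity*. A family of instances, with repetitions allowed, is *feasible* if no position is used more often than its capacity. We extend $f$ accordingly and write $\|W\|$ for the total capacity of $W$.

**Definition 3. (Gadget)** *A $(t,\mu)$-gadget consists of patterns $A,B$ and a text $W$ with capacities such that:*

- *(G1) an instance of $A$ and an instance of $B$ never form a feasible pair;*
- *(G2) $f(A,W)\ge\alpha^t$ and $f(B,W)\ge\alpha^t$;*
- *(G3) $f(A,W)\le(2\alpha)^t$;*
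- *(G4) $|A|\ge N^t$, $|A|+|B|=O(N^\mu)$ and $\|W\|=O(N^{t+\mu})$.*

Taking $A=B=W=b$ with capacity one gives a $(0,0)$-gadget.

Given a gadget, we next show how the text alone can decide which of many fixed words are in conflict. Let $e$ be a new letter. For each *address* $j\in[J]$ put
$$v_j=b^j\,e^{3J(J-j+1)},\qquad w_j=v_j\,A\,e\,B\,\overline{v_j}.$$

For $\psi:[J]\to[3J-1]$, let $Y_\psi=be^{y_1}\cdots be^{y_J}$ be the word with exactly $3J(J-j+1)-\psi(j)$ letters $e$ after its $j$-th $b$. These numbers are positive and decrease with $j$, so $Y_\psi$ exists.

Let $\Pi$ be a set of disjoint ordered pairs of distinct addresses. Put $\varphi(j')=3j-1$ if $(j,j')\in\Pi$. Put $\varphi(j)=3j-2$ for every address that is not the second member of a pair. Define
$$Z(\Pi)=Y_\varphi\ (eW)^{3J}e\ \overline{Y_{3J-\varphi}}.$$

**Lemma 3.** *Every instance of $w_j$ in $Z(\Pi)$ places $A$ in copy $\varphi(j)$ of $W$ and $B$ in copy $\varphi(j)+1$. Conversely, any such instances of $A$ and $B$ extend to an instance of $w_j$ by positions outside the copies of $W$. Two addresses use a common copy exactly when they are paired, and then one places $A$ there and the other places $B$.*

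*Proof.* The middle part $(eW)^{3J}e$ has $3J+1$ letters $e$. The left-most instance of $v_j$ takes the first $j$ letters $b$ of $Y_\varphi$, and still needs $\varphi(j)$ letters $e$ when $Y_\varphi$ ends. So it ends at the $\varphi(j)$-th $e$ of the middle part.

Symmetrically, the right-most instance of $\overline{v_j}$ starts at the $(3J-\varphi(j))$-th $e$ of the middle part from the right. This is the $(\varphi(j)+2)$-th from the left.

The text strictly between these two positions is $WeW$, and $W$ contains no $e$. This proves the first two claims. The last follows from the definition of $\varphi$. ∎

**Lemma 4.** *Fix $u\ge1$. From a $(t,\mu)$-gadget one can construct in polynomial time a $(t+u,\mu')$-gadget with two more letters, where $\mu'=\max\{3u+6,\ \mu+u+4\}$.*

*Proof.* Use the *lower* levels $0,\dots,N^u-1$ and the *upper* levels $N^u,\dots,2N^u-1$. Let $M_1,\dots,M_K$ be the schedule of Lemma 2 on the lower levels, followed by the sweep of the lower and upper levels. Put $T=2K-N^u+1$ and $J=2T$. Then $N^u\le T=O(N^{u+2})$.

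Let $\tau\in[2K]$ and $0\le\theta<N^u$, with $\tau-\theta\in[T]$. At time $\tau$, give level $\theta$ the address $\tau-\theta$, and give level $N^u+\theta$ the address $T+\tau-\theta$. Distinct levels receive distinct addresses.

For odd $\tau$ let $\Pi_\tau$ be empty. Let $\Pi_{2p}$ pair, in either order, the addresses at time $2p$ of any two levels that are matched by $M_p$ and both have an address. With a second new letter $c$, define
$$A'=w_1c\cdots w_Tc,\qquad B'=w_{T+1}c\cdots w_{2T}c,\qquad W'=Z(\Pi_1)c\cdots Z(\Pi_{2K})c.$$
All positions outside the copies of $W$ get capacity $N^{t+u}$.

*(G1) and (G3).* An instance of $A'$ or $B'$ skips exactly $2K-T=N^u-1$ letters $c$ of $W'$. For an instance of $A'$, let $\theta(p)$ be the number skipped among the first $2p$. For an instance of $B'$, add $N^u$ to this number. This defines a trajectory on the lower or the upper levels, respectively.

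Suppose the trajectory rests on level $\ell$ in step $p$. The instance then uses both letters $c$ that surround $Z(\Pi_{2p})$. So it places $w_j$ inside $Z(\Pi_{2p})$, where $j$ is the address of $\ell$ at time $2p$. By Lemma 3 and the old (G1), the trajectories of a feasible family do not collide.

Lemma 1, applied to the final sweep, now gives (G1). Next take $R$ feasible instances of $A'$. By Lemma 2(b) and Lemma 3, at least $R/(2\alpha)^u$ of them place $A$ in the same copy of $W$. Hence $R\le(2\alpha)^{t+u}$, which is (G3).

*(G2).* For $A'$, take the $\alpha^u$ levels of Lemma 2(a). On each such level $\theta$, route $\alpha^t$ instances that place their $i$-th block in $Z(\Pi_{i+\theta})$ and use the $c$ following it. The addresses of these levels are never paired with one another. So each copy of $W$ receives nothing, or $\alpha^t$ instances of $A$, or $\alpha^t$ instances of $B$. These fit by the old (G2). Every other position is used at most $\alpha^{t+u}\le N^{t+u}$ times. The same argument works for $B'$, since no two upper levels are matched.

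*(G4).* We have $|A'|\ge T|A|\ge N^{t+u}$, and
$$|A'|+|B'|=O(T^3+TN^\mu),\qquad \|W'\|=O(T^3N^{t+u}+T^2N^{t+\mu}).$$
Substituting $T=O(N^{u+2})$ gives the stated $\mu'$. ∎

**4.3 Exact Shuffles.** The gadgets leave positions unused. The next lemma lets groups of instances take turns at consuming them.

**Lemma 5.** *Let $P_0,S_0$ be words over a fixed number $\kappa$ of letters, and suppose the first and last letters of $P_0$ differ. Given an integer $F\ge1$, one can construct words $P,S$ over $\kappa+1$ letters, in time polynomial in $|P_0|+|S_0|+F$, such that:*

*(a) $|S|=(\kappa+1)F|P|$ and $(\kappa+1)|P_0|\le|P|=O(|P_0|+|S_0|/F)$;*

*(b) if $f(P_0,S_0)\ge F$, then $S$ is a shuffle of $(\kappa+1)F$ copies of $P$;*

*(c) $f(P,S)\le(\kappa+1)(\kappa+2)f(P_0,S_0)$.*

*Proof.* Put $g=|P_0|+1+\lceil|S_0|/F\rceil$. Pad $S_0$ to a word $S_1$ in which each letter occurs exactly $Fg$ times. Add the copies of the last letter of $P_0$ at the front, and all other letters at the end. No instance of $P_0$ can use the padding, so $f(P_0,S_1)=f(P_0,S_0)$.

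For a letter $x$ that occurs $i$ times in $P_0$, let $R_x=x^{g-i}$. If $f(P_0,S_0)\ge F$, then $S_1$ is a shuffle of $F$ copies of $P_0$ and $F$ copies of each $R_x$.

Put $T=(\kappa+1)(\kappa+2)$. Let $X_1,\dots,X_T$ repeat periodically the list of the $\kappa$ words $R_x$ followed by $P_0$. For $\tau\in[T+\kappa]$ let $I_\tau=\{\tau-\kappa,\dots,\tau\}\cap[T]$. If $\kappa+1\le\tau\le T$, put $V_\tau=S_1$. Otherwise let $V_\tau$ be the concatenation of $F$ copies of each $X_j$ with $j\in I_\tau$. With a new letter $\diamond$, define
$$P=\prod_{j=1}^{T}X_j\diamond,\qquad S=\prod_{\tau=1}^{T+\kappa}V_\tau\,\diamond^{F|I_\tau|}.$$
Each $V_\tau$ has length $F\sum_{j\in I_\tau}|X_j|$, and (a) follows.

Under the hypothesis of (b), each $V_\tau$ is a shuffle of $F$ copies of each $X_j$ with $j\in I_\tau$. For each $\theta\in\{0,\dots,\kappa\}$, take $F$ instances that place $X_j$ in $V_{j+\theta}$ and the next $\diamond$ in the run following it. Together they partition $S$.

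For (c), the $X_j$ are nonempty, so an instance places its letters $\diamond$ in distinct runs. Say the $j$-th lies in run $j+\theta_j$. Then $0\le\theta_1\le\dots\le\theta_T\le\kappa$. Among the $\kappa+1$ indices $j=i(\kappa+1)$ with $i\in[\kappa+1]$, one satisfies $\theta_{j-1}=\theta_j$. For this index the instance places $X_j=P_0$ inside $V_{j+\theta_j}=S_1$. There are at most $T$ such copies of $S_1$, which proves (c). ∎

*Proof of Theorem 1.* Let $U$ be a multiple of $2^h$ and put $u_i=U(3/2)^{i-1}$. Starting from the $(0,0)$-gadget, apply Lemma 4 with $u_1,\dots,u_h$. Since $3u_{i-1}=2u_i$, induction gives $\mu_i\le3u_i+6i$. We obtain a $(t,\mu)$-gadget $(A,B,W)$ over $2h+1$ letters with
$$t=3u_h-2U,\qquad\mu=3u_h+6h.$$
Thus $t/\mu\to1-(2/3)^h$ as $U\to\infty$. Fix $U$, and then $0<\gamma<\varepsilon$, so that
$$\frac{(1-\gamma)t}{\mu+\gamma t}>1-(2/3)^h-\varepsilon.\tag{1}$$

We remove the capacities with a new letter $\sharp$. Form $P_0$ by replacing each letter $y$ of $A$ with $y\sharp$. Form $S_0$ by replacing each letter $y$ of $W$, of capacity $s$, with $y^s\sharp^s$. An instance of $P_0$ uses at most one position of each run $y^s$, so disjoint instances of $P_0$ give a feasible family for $A$. Conversely, each user of a position of $W$ can be given its own $y$ and $\sharp$. Hence $f(P_0,S_0)=f(A,W)$.

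Apply Lemma 5 with $\kappa=2h+2$ and $F=\lceil N^{1-\gamma}\rceil^t$, and put $q=(\kappa+1)F$. By (G4),
$$N^{(1-\gamma)t}\le q\le(\kappa+1)N^t\le m=O(N^{\mu+\gamma t}).$$
By (1), $q$ lies in the required range for large $N$.

If $\alpha\ge N^{1-\gamma}$, then (G2) and Lemma 5(b) make $S$ a shuffle of $q$ copies of $P$. If $\alpha\le N^\gamma$, then (G3) and Lemma 5(c) give $f(P,S)=O(N^{\gamma t})=O(m^\gamma)$. This is at most $m^\varepsilon$ for large $N$. Fact 1 completes the proof. ∎

**Corollary 1.** *For every $0<\varepsilon<1/2$ there is an alphabet of size $O(\log(1/\varepsilon))$ over which it is NP-hard to approximate:*

- *$f(P,S)$ within a factor $m^{1-\varepsilon}$ or $n^{1/2-\varepsilon}$;*
- *$L^*(S,\{P\})$ within a factor $n^{1/2-\varepsilon}$, or within an additive $m^{2-\varepsilon}$.*

*Proof.* Put $\delta=\varepsilon/4$. Apply Theorem 1 with $\delta/2$ in place of $\varepsilon$ and with $(2/3)^h\le\delta/2$. Then $m^{2-\delta}\le n\le m^2$. In the first case $f\ge m^{1-\delta}$ and $L^*\le2m+1$. In the second case $f\le m^\delta$, and $L^*\ge n-m^{1+\delta}\ge n/2$ for large $m$. All four gaps follow. ∎

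**4.4 Binary Sequences.** A simpler construction gives polynomial hardness with two letters.

**Theorem 2.** *For every $0<\varepsilon<1/4$, approximating $f(P,S)$ within $m^{1/4-\varepsilon}$ is NP-hard over two letters.*

*Proof.* A *round* lists all singletons and all edges of $G$. Let $Q_1,\dots,Q_K$ be the sets listed by $2N$ rounds, and put $T=KN+1$.

Put $x_1=1$. For $p\in[K]$ and $0\le\theta<N$, put $x_{pN+1-\theta}=N+1$ if $\theta\in Q_p$, and $x_{pN+1-\theta}=1$ otherwise. Put $y_\tau=2N+1$ if $\tau=pN+1$ for some $p\in[K]$, and $y_\tau=N(N+1)$ otherwise. Define
$$P=\prod_{j=1}^Ta^{x_j}b,\qquad S=\prod_{\tau=1}^{T+N-1}a^{y_\tau}b^N.$$
Then $m=O(N^4)$. By Fact 1 it suffices to prove $\alpha\le f(P,S)\le2\alpha$.

For each vertex $\theta$ of an independent set, place block $j$ of $P$ in block $j+\theta$ of $S$. Each $Q_p$ contains at most one of these vertices, so block $pN+1$ is asked for at most $2N$ letters $a$. All other demands also fit. Thus $f\ge\alpha$.

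Conversely, an instance places its $j$-th $b$ in block $j+\theta_j$, where $0\le\theta_1\le\dots\le\theta_T<N$. Call it *steady* in the round $Q_{p_0+1},\dots,Q_{p_1}$ if $\theta_j$ is constant for $p_0N+1\le j\le p_1N+1$. It is steady in all but at most $N-1$ rounds. So in any disjoint family, at least half of the instances are steady in some common round.

A steady instance with value $\theta\in Q_p$, for $p$ in this round, takes $N+1$ letters $a$ from block $pN+1$. That block has only $2N+1$. The values of the steady instances are therefore distinct and nonadjacent, and $f\le2\alpha$. ∎

## 5 Algorithms

Both algorithms round the same linear program. For $P\in H$, $j\in[|P|]$ and $t\in[n]$, take a variable $x_{P,j,t}\ge0$, fixed to zero unless $S[t]=P[j]$. Write $X_{P,j}(t)=\sum_{t'\le t}x_{P,j,t'}$. The constraints are
$$X_{P,j}(n)=F_P,\qquad X_{P,j+1}(t)\le X_{P,j}(t-1),\qquad\sum_{P,j}x_{P,j,t}\le1.\tag{2}$$
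Every encoding gives a solution in which $F_P$ is the number of instances of $P$.

**Definition 4. (Stack)** *A stack of height $F$ for $P$ is a family $(\pi_\theta)_{0\le\theta<F}$ of instances of $P$ such that $\theta\mapsto\pi_\theta(j)$ is nondecreasing and right-continuous for each $j$, and each position is used by a set of $\theta$ of measure at most one.*

A solution of (2) gives each $P$ a stack of height $F_P$, namely
$$\pi_{P,\theta}(j)=\min\{t:X_{P,j}(t)>\theta\}.$$
The second constraint makes this map strictly increasing in $j$. It equals $t$ on an interval of $\theta$ of length $x_{P,j,t}$.

**5.1 SlotCover: Encoding with Additive Error.**

**Theorem 3.** *Given a solution of (2), one can find in polynomial time pairwise disjoint instances, more than $F_P-|P|$ of them for each $P\in H$. Consequently, over any alphabet one can compute in polynomial time an encoding of length at most*
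$$L^*(S,H)+\sum_{P\in H}|P|(|P|-1).$$

*Proof.* Create a *slot* $(P,j,a)$ for each $P\in H$, $j\in[|P|]$ and integer $0\le a<\lfloor F_P\rfloor$. Join it to position $t$ with weight equal to the measure of $\{\theta\in[a,a+1):\pi_{P,\theta}(j)=t\}$. Each slot has total weight one, and each position has total weight at most one. By Hall's theorem there is an injective assignment $\chi$ of positions to slots along edges of positive weight.

For some $\theta<a+1\le\theta'$ we have
$$\chi(P,j,a)=\pi_{P,\theta}(j)\le\pi_{P,\theta'}(j)<\pi_{P,\theta'}(j+1)=\chi(P,j+1,a+1).$$
So each diagonal $j\mapsto\chi(P,j,a+j-1)$ with $0\le a\le\lfloor F_P\rfloor-|P|$ is an instance of $P$. These instances are disjoint, and there are more than $F_P-|P|$ of them.

For the last claim, start from a solution that maximizes $\sum_P(|P|-1)F_P$. Each instance of $P$ shortens the encoding by $|P|-1$. ∎

By Corollary 1, the exponent 2 in the error cannot be lowered unless P = NP. The error does become much smaller if the encoder may split patterns.

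**Corollary 2.** *Let $m\ge2$ bound the pattern lengths in $H$. In polynomial time one can find a dictionary of contiguous factors of patterns of $H$, and an encoding of $S$ with it, of total length at most $L^*(S,H)+O(L(H)\log m)$. This is $O(\log m)\,L^*(S,H)$.*

*Proof.* In the preceding proof, keep the incomplete diagonals as well. There are at most $2|P|$ of them for $P$, and each is an instance of a factor of $P$. Add to the dictionary all factors obtained by recursively halving $P$, at cost $O(|P|\log m)$. Each incomplete diagonal splits into $O(\log m)$ instances of these factors.

All assigned positions are now covered. The complete diagonals and the uncovered positions together cost at most $n-\sum_P(|P|-1)F_P+\sum_P|P|$, which is at most $L^*(S,H)$. Everything else costs $O(L(H)\log m)$. Finally, $L(H)\le L^*(S,H)$. ∎

**5.2 ArchPack: Packing over a Fixed Alphabet.** SlotCover guarantees nothing when the height of the stack is below $m$. We now show that over a fixed alphabet, polynomially smaller heights still yield many instances.

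Put $D_1=1$ and $D_k=2+D_1+\dots+D_{k-1}$. Then $D_k=3\cdot2^{k-2}$ for $k\ge2$.

**Lemma 6.** *Let $S$ have at most $k$ distinct letters. Let $P_1,\dots,P_r$ be nonempty words of total length $M$. Suppose each of them separately has a stack in $S$ of height*
$$F\ge16^k\,r\,M^{1-1/D_k}.$$
*Then $P_1,\dots,P_r$ have pairwise disjoint instances in $S$. For fixed $k$ and stacks given by rational breakpoints, such instances can be found in deterministic polynomial time.*

*Proof.* We use induction on $k$. For $k=1$, the stacks give $n\ge F\max_l|P_l|\ge M$, which suffices.

Let $k\ge2$. If $F>M$, choose the instances from the stacks one at a time. The positions already taken exclude measure at most $M$, so this succeeds. Assume from now on that $F\le M$.

Each word will follow one instance of its stack. To resolve conflicts, all words move up their stacks together. We must show that they never run out of height.

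*Step 1: Marking positions.* Put $\lambda_k=M$, and put $\lambda_i=(16^{i+1}rM/F)^{D_i}$ for $1\le i<k$. Note that $\lambda_i\ge4r$ for $i<k$.

We divide $S$ into nested intervals called *cells*. A cell of *rank* $i$ has at most $i$ distinct letters, and $S$ itself has rank $k$. Given a cell $U$ of rank $i$, repeatedly cut off the shortest prefix that contains every letter of $U$. These prefixes are the *arches* of $U$ [18].

If $U$ has at least $\lambda_i$ arches, call it *rich* and do not divide it. Otherwise *mark* the last position of each arch. The maximal unmarked intervals of $U$ become its children. Each of them lacks a letter of $U$ and receives rank $i-1$.

A divided cell of rank $i$ creates $p<\lambda_i$ marks and at most $p+1$ children. Hence the total number $E$ of marks satisfies $E+1\le\prod_{i=1}^k(\lambda_i+1)$. Put $z=16^krM/F$. The hypothesis says that $z^{D_k}\le M$, so
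$$E\le2^kMz^{D_k-2}\le\frac{2^kM^2}{z^2}\le\frac{F^2}{8r^2}.\tag{3}$$

*Step 2: Tilting the stacks.* Let $(\pi_{l,\theta})$ be the stack of $P_l$ and put $\eta_l=F/(4|P_l|)$. For $0\le\theta<3F/4$ define
$$\rho_{l,\theta}(j)=\pi_{l,\,\theta+\eta_lj}(j).$$
By monotonicity each $\rho_{l,\theta}$ is an instance. For each $j$ and $t$, the set of $\theta$ that send $j$ to $t$ has only been translated and truncated. So these instances again form a stack.

*Step 3: Choosing offsets.* We choose offsets $o_l\in[0,F/4]$. At *shift* $\sigma\in[0,F/2)$, the *guide* of $P_l$ is the instance $\rho_{l,\sigma+o_l}$. For a marked position $t$, let $B_t$ be the set of shifts at which at least two guides use $t$. It is a finite union of intervals that are closed on the left and open on the right.

For sets $\Lambda,\Lambda'$ of measure at most one,
$$\int|(\Lambda-o)\cap\Lambda'|\,do=|\Lambda||\Lambda'|\le1.$$
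So for a marked position and a fixed earlier offset $o_{l'}$, the shifts at which guides $l$ and $l'$ both use the position have measure at most $4/F$ on average over $o_l$. Choose the offsets in order, each minimizing the sum of these measures over all marks and all earlier guides. By (3),
$$\sum_{t\text{ marked}}|B_t|\le\binom r2\frac{4E}F\le\frac F4.\tag{4}$$

Let $g_l(\sigma,t)$ be the number of letters that the guide of $P_l$ places at positions up to $t$. For $0\le\sigma\le\sigma+s<F/2$,
$$g_l(\sigma,t)-s/\eta_l-1\ \le\ g_l(\sigma+s,t)\ \le\ g_l(\sigma,t).\tag{5}$$
The second inequality is monotonicity. For the first, put $\theta=\sigma+o_l$, $j=g_l(\sigma,t)$ and $j'=j-\lceil s/\eta_l\rceil$. There is nothing to prove if $j'\le0$. Otherwise $s+\eta_lj'\le\eta_lj$, so
$$\rho_{l,\theta+s}(j')\le\pi_{l,\theta+\eta_lj}(j')\le\rho_{l,\theta}(j)\le t.$$

*Step 4: Scanning the sequence.* We scan $S$ from left to right, starting with $\sigma=0$. Let $n_l$ count the letters of $P_l$ placed so far. We maintain the following invariant.

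> After position $t$, the prefixes $P_l[1..n_l]$ have been placed disjointly in $S[1..t]$, and $n_l\ge g_l(\sigma,t)$ for every $l$.

Raising $\sigma$ preserves the invariant. For a cell $U=S[t_0+1..t_1]$, call the letters of $P_l$ with indices $n_l+1,\dots,g_l(\sigma,t_1)$ *due*. The scan is the call Process$(S,k)$.

**Algorithm 1** Process(U, i)

```
1: d ← total number of letters due in U
2: if i < k and d ≥ λ_i then
3:     σ ← σ + s, where s = F·d/(16M)
4:     place the letters that are still due, using Lemma 6 for i letters
5: else if U is rich then
6:     place the due letters in order, each in its own arch
7: else
8:     for each child or mark of U, from left to right do
9:         at a child U': call Process(U', i−1)
10:        at a mark t: raise σ to the least value ≥ σ outside B_t;
               if g_l(σ,t) > n_l for some l, place the next letter of P_l at t
11:    end for
12: end if
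```

We check each case, assuming for now that the shift stays below $F/2$.

*Lines 3–4.* Let $\sigma$ be the old shift. Let $Q_l$ be the factor of $P_l$ that is due at shift $\sigma+s$, and let $d'=\sum_l|Q_l|$. By (5),
$$d\ \ge\ d'\ \ge\ d-4sM/F-r\ =\ 3d/4-r\ \ge\ d/2.$$
For every $\sigma'\in[\sigma,\sigma+s)$ we have $g_l(\sigma',t_0)\le n_l$ and $g_l(\sigma',t_1)\ge g_l(\sigma+s,t_1)$. So the guide at shift $\sigma'$ places all of $Q_l$ inside $U$. These guides give $Q_l$ a stack of height $s$ in $U$.

The condition $d\ge\lambda_i$ gives $s\ge16^i\,r\,d^{1-1/D_i}$. Since $U$ has at most $i<k$ letters, the induction hypothesis applies to the nonempty $Q_l$. It places them disjointly in $U$ and restores the invariant. The shift has grown by $s\le Fd'/(8M)$.

*Line 6.* Here $d\le\lambda_i$. For $i=k$ this holds because $d\le M$. Every due letter occurs in $U$, since its guide places it there, and so it occurs in every arch. There are at least $d$ arches.

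*Line 10.* The shift grows by at most $|B_t|$, and afterwards at most one guide uses $t$. Only that guide can have $g_l(\sigma,t)>n_l$. If it does, then $g_l(\sigma,t)=n_l+1$ and $S[t]=P_l[n_l+1]$. Placing this letter restores the invariant.

It remains to bound the shift. At most $M$ letters are ever placed, so completed executions of lines 3–4 contribute at most $F/8$. By (4), line 10 contributes at most $F/4$. Thus $\sigma\le3F/8$ after every completed operation. An execution of line 3 adds at most $F/16$, so by induction all shifts used above are less than $F/2$.

At the end $n_l\ge g_l(\sigma,n)=|P_l|$, so every word has been placed.

*Running time.* A stack for $P_l$ has at most $n|P_l|$ breakpoints. Each offset minimizes a continuous piecewise linear function with polynomially many pieces. The recursive calls concern disjoint cells, and the recursion depth is at most $k$. Offsets and shifts are integer combinations of input breakpoints and of the numbers $F/(16M)$ and $\eta_l$. Their bit lengths therefore grow at most polynomially from one recursion level to the next. ∎

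**Theorem 4.** *For every fixed $k\ge2$, the Instance Packing Problem over $k$ letters has a deterministic polynomial-time algorithm with ratio $O(m^{1-1/(3\cdot2^{k-1}-1)})$.*

*Proof.* If $P$ is not a subsequence of $S$, return the empty family. Otherwise maximize $F=F_P$ in (2) for $H=\{P\}$, so that $F\ge f(P,S)$. If $F\ge2m$, Theorem 3 gives at least $F/2$ instances.

If $F<2m$, put $\delta=1/D_k$ and
$$y=\left(\frac F{16^km^{1-\delta}}\right)^{1/(2-\delta)}.$$
If $y<1$, return one instance. Otherwise apply Lemma 6 to $r=\lfloor y\rfloor$ copies of $P$, which is allowed because $16^kr(rm)^{1-\delta}\le F$. In both cases we obtain at least $y/2$ instances. The ratio is at most
$$2F/y=O\big((Fm)^{(1-\delta)/(2-\delta)}\big)=O\big(m^{1-\delta/(2-\delta)}\big).$$
Finally, $\delta/(2-\delta)=1/(2D_k-1)=1/(3\cdot2^{k-1}-1)$. ∎

## 6 Related work

Earlier work falls into three groups: MDL-based mining, the complexity of shuffles, and techniques from routing and scheduling.

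Krimp [3] selects itemsets by compression. Lam et al. [1] extended the approach to interleaved sequential patterns and posed the Optimal Encoding Problem. Their inapproximability argument concerns the search for a pattern, whereas here the pattern is given. The journal version [2] and SQS [4] charge for gaps, and ISM [5] covers sequences greedily under a probabilistic model of interleaving. Our guarantees do not cover those objectives.

The closest result to ours is the NP-completeness theorem of Warmuth and Haussler [6]. Theorem 1 is a gap version of it. Shuffles of several different words have been studied with the number of words as a parameter [9, 10]. Repeating a gadget until some repetition is free of unwanted delays is an idea also used in [9].

Two relaxations of disjointness are known to be easy. If a position may be reused for different indices of the pattern, a greedy algorithm finds a maximum family [11]. If instances may overlap freely, one can test in linear time whether they cover the sequence [12]. We know of no earlier polynomial-factor hardness for $f(P,S)$, and of no earlier ratio $m^{1-\Omega(1)}$ over a fixed alphabet.

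Several of our tools have precedents. The sweep of Lemma 1 plays the role of the crossing grid for disjoint paths [13]. Lemma 2 schedules the edges of a lexicographic graph power, and graph products were used for disjoint paths in acyclic graphs in [14]. SlotCover combines the slot rounding of Shmoys and Tardos [15] with pipelining of the kind used in fluid approximations of job shops [16]. The offsets in Lemma 6 follow the random delays of Leighton, Maggs and Rao [17]. Arches are due to Hébrard [18], and a recursion on factors that lack a letter appears in bounds for Simon's congruence [19].

## 7 Conclusions and future work

We have shown that, without a window constraint and unless P = NP, packing the instances of one pattern over $k$ letters has approximation exponent $1-2^{-\Theta(k)}$. The hard cases are those with few instances relative to the length of the pattern. When a sequence holds at least $m/\varepsilon$ disjoint instances, SlotCover finds a $1-\varepsilon$ fraction of the optimum.

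The exact exponents remain open. For binary sequences our bounds are $1/4\le\beta_2\le4/5$. Further questions are how far the rounding extends to window constraints and gap costs, and how it compares with greedy encoding on real data.

## References

[1] H. T. Lam, F. Mörchen, D. Fradkin, T. Calders. Mining compressing sequential patterns. SDM 2012.

[2] H. T. Lam, F. Mörchen, D. Fradkin, T. Calders. Mining compressing sequential patterns. Statistical Analysis and Data Mining 7(1), 2014.

[3] J. Vreeken, M. van Leeuwen, A. Siebes. Krimp: mining itemsets that compress. Data Mining and Knowledge Discovery 23(1), 2011.

[4] N. Tatti, J. Vreeken. The long and the short of it: summarising event sequences with serial episodes. KDD 2012.

[5] J. Fowkes, C. Sutton. A subsequence interleaving model for sequential pattern mining. KDD 2016.

[6] M. K. Warmuth, D. Haussler. On the complexity of iterated shuffle. Journal of Computer and System Sciences 28(3), 1984.

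[7] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. Acta Mathematica 182, 1999.

[8] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing 3, 2007.

[9] R. van Bevern, R. Bredereck, L. Bulteau, C. Komusiewicz, N. Talmon, G. J. Woeginger. Precedence-constrained scheduling problems parameterized by partial order width. arXiv:1605.00901, 2016.

[10] H. L. Bodlaender, M. Mallem. The parameterized complexity of scheduling with precedence delays: shuffle product and directed bandwidth. arXiv:2605.03727, 2026.

[11] D. Ron, A. Rosin. Optimal distribution-free sample-based testing of subsequence-freeness with one-sided error. ACM Transactions on Computation Theory, 2022.

[12] P. Charalampopoulos, S. P. Pissis, J. Radoszewski, W. Rytter, T. Waleń, W. Zuba. Subsequence covers of words. arXiv:2509.05827, 2025.

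[13] N. Garg, V. V. Vazirani, M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. Algorithmica 18, 1997.

[14] P. Chalermsook, B. Laekhanukit, D. Nanongkai. Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. FOCS 2014.

[15] D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. Mathematical Programming 62, 1993.

[16] D. Bertsimas, D. Gamarnik. Asymptotically optimal algorithms for job shop scheduling and packet routing. Journal of Algorithms 33(2), 1999.

[17] F. T. Leighton, B. M. Maggs, S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica 14, 1994.

[18] J.-J. Hébrard. An algorithm for distinguishing efficiently bit-strings by their subsequences. Theoretical Computer Science 82, 1991.

[19] P. Karandikar, M. Kufleitner, P. Schnoebelen. On the index of Simon's congruence for piecewise testability. Information Processing Letters 115(4), 2015.
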